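# On Non-elliptic Distributions Whose Half-space Depth Contours Are Density Contours

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classifiers based on half-space depth attain the Bayes risk for elliptic distributions because an elliptic density is a function of its own depth. We show that this property does not characterize elliptic symmetry in any dimension $d\ge2$. We first find all continuous densities with bounded support whose contours are their depth contours: there is exactly one for each convex shape and each unimodal radial profile. We then prove that each of them can be approximated arbitrarily well by everywhere positive densities with the same property, with tails as light as one wishes. The contours of a single such density can approach the shape of every $l_p$ ball. We also construct examples with exactly polynomial tails. The maximum depth classifier is Bayes risk consistent in all the resulting location models.

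**Short title**: Depth contours and density contours

## 1 Introduction

A depth function orders the points of $\mathbb R^d$ from the centre of a distribution outwards. The best known one is the half-space depth (HD) of Tukey (1975). For an integrable function $f\ge0$ on $\mathbb R^d$, $d\geq2$, write $f(H)=\int_Hf$ and
$$D_f(x)=\min\{f(H): H\text{ is a closed half-space containing }x\}.$$
HD is used in the maximum depth classifier of Ghosh and Chaudhuri (2005) and in the depth-depth classifier of Li, Cuesta-Albertos and Liu (2012). Their Bayes risk consistency is established for elliptic distributions, and the essential consequence of ellipticity is the identity
$$f=\varphi(D_f)\tag{1}$$
for some function $\varphi$.

Dutta, Ghosh and Chaudhuri (2011) asked whether depth and density contours agree for other symmetric distributions. They proved that for unimodal densities $\psi(\|x\|_p)$ this happens only when $p=2$. That obstruction led Dutta and Ghosh (2016) to replace HD by an $L_p$ depth with $p$ estimated from the data. It left open whether HD itself can reproduce the contours of a non-elliptic density.

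We call a bounded continuous function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ a *link*. A probability density is *depth determined* if it satisfies (1) for some link, and *depth contoured* if the link can be taken strictly increasing. A depth contoured density is continuous and unimodal, and its contours are exactly its depth contours. Both properties are affine invariant. Uniform densities on convex bodies, which satisfy (1) trivially with a step function, are excluded. We know of no earlier non-elliptic example of either kind.

Convex geometry suggests that there should be none on the whole space. The depth regions of a uniform distribution are the convex floating bodies of its support (see Nagy, Schütt and Werner, 2019). Equation (1) says that each contour is a weighted floating body of the mass outside it. It is thus a non-local relative of the affine normal flow, and a positive solution resembles an ancient solution of that flow. Compact convex ancient solutions of the affine normal flow are ellipsoids (Loftin and Tsui, 2008; Chen, 2015).

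We show that (1) behaves very differently. Section 2 classifies the depth contoured densities with bounded support. Section 3 contains the main result, Theorem 2, which says that the everywhere positive ones approximate all of these. Hence no upper bound on the tails can force ellipticity. Section 4 gives the consequences for classification, and the proofs are in the Appendix.

The closest earlier work concerns the conjecture of Schütt and Werner (1994) that only ellipsoids are homothetic to one of their floating bodies. Alfonseca, Nazarov, Ryabogin, Stancu and Yaskin found asymmetric planar counterexamples near the disk, with cuts of nearly half the area. Stancu (2026) describes these, and proves the conjecture for symmetric planar bodies and symmetric bodies of revolution. Our Lemma 7(a) and Theorem 3 also exploit asymmetric perturbations and nearly central cuts. The iteration in the proof of Theorem 2 follows the classical scheme of Runge and Mittag-Leffler.

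## 2 Densities with Bounded Support

It is convenient to study (1) without requiring $\int f=1$. We call a link $\varphi$ *admissible* if the following conditions hold.

(C1) $\varphi$ has bounded variation and is non-decreasing near $0$.

(C2) There are a non-decreasing link $\underline\varphi\le\varphi$ and a bounded, compactly supported $g\ge0$ with $\int g>0$ such that $g\le\underline\varphi(D_g)$.

A strictly increasing link of a density with bounded support is admissible, as one sees by taking $\underline\varphi=\varphi$ and $g=f$. Call a function $\psi$ a *profile* if it is continuous, is strictly decreasing on some interval $[0,R]$, vanishes on $[R,\infty)$, and makes $\psi(\|x\|_2)$ a probability density. This spherical density is depth contoured. We denote its link, which is determined on $[0,1/2]$, by $\varphi_\psi$.

**Theorem 1:** *(a) For every admissible link $\varphi$ and every convex body $K$, equation (1) has exactly one solution $f_{K,\varphi}$ with support $K$.*

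*(b) Let $\psi$ be a profile and $K$ a convex body with the origin in its interior. There is exactly one probability density with link $\varphi_\psi$ whose support is a dilate of $K$. Every depth contoured density with bounded support is a translate of one of these.*

So these densities are indexed by a shape and a profile, just like the densities $\psi(\|x\|_p)$, but the shape may be any convex body. The inner contours are not required to be dilates of the outer one. By uniqueness, $f_{K,\varphi}$ inherits every symmetry of $K$. In particular, each $l_p$ ball with $1\le p\le\infty$ has a dilate that supports a depth contoured density invariant under permutations and sign changes of the coordinates.

## 3 Densities that are Positive Everywhere

When the support is $\mathbb R^d$, there is no outermost contour on which a non-elliptic shape can be imposed. We give two constructions for this case.

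### 3.1 Light tails

**Theorem 2:** *Let $f$ be a depth contoured density with bounded support that is invariant under a finite group $G$ of orthogonal matrices ($G=\{I\}$ is allowed). Let $e:\mathbb R^d\to(0,\infty)$ be any continuous function. Then there is a $G$-invariant, everywhere positive, depth determined density $f^*$ with*
$$|f^*(x)-f(x)|\le e(x)\quad\text{for all }x\in\mathbb R^d.$$

*(a) If $-I\notin G$, then $f^*$ can be chosen depth contoured. It can also be chosen so that every $G$-invariant convex body $S=-S$ is the Hausdorff limit of sets $r_k^{-1}\{f^*\ge s_k\}$, for some $s_k\to0$ and $r_k\to\infty$.*

*(b) If $d=2$, then $f^*$ can be chosen depth contoured for every $G$.*

Outside the support of $f$ we have $f^*\le e$, so the tails may be lighter than Gaussian tails or any other prescribed rate. Suppose that the support of $f$ is not an ellipsoid and that $\int e$ is small. Then some depth region of $f^*$ is too close to that support to be an ellipsoid, so $f^*$ is not elliptic.

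With $G=\{I\}$, part (a) gives a single density whose contours come arbitrarily close in shape to the unit ball of every norm. If $G$ is the group of permutations and sign changes, we get positive non-elliptic solutions of (1) with all the symmetries of the $l_p$ norms. These are unimodal when $d=2$. Their contours then approach the $l_p$ ball and the $l_q$ ball alternately, where $1/p+1/q=1$, if the support of $f$ is an $l_p$ ball.

The construction rests on a fact about floating bodies. A small asymmetric perturbation of a very large symmetric body can give a floating body near its centre almost any prescribed shape. We surround a given solution by a very low density on such a body, and repeat this indefinitely.

### 3.2 Polynomial tails

The densities just constructed have long, nearly flat stretches. The next result shows that such stretches are not needed. Write $\|x\|_K=\min\{r\ge0:x\in rK\}$.

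**Theorem 3:** *For every $d\ge2$ there is a non-empty open interval of values $a\in(0,1)$ with the following property. There are a convex body $K$ that is not an ellipsoid, a constant $c>0$, and a depth contoured density $f$ such that $f(x)=c\|x\|_K^{-d-a}$ for all $x\notin K$.*

We do not claim smoothness beyond continuity for the densities in Theorems 1–3. We also leave one case open: everywhere positive, centrally symmetric, depth *contoured* densities in dimension $d\ge3$. The proof of Theorem 2(b) would give a non-elliptic example from any non-ellipsoidal counterexample to the fifth problem of Busemann and Petty. A recent preprint of Shao (2027) states that there is no such counterexample.

## 4 Classification with Half-space Depth

Consider $J$ classes with densities $f_1,\ldots,f_J$ and training samples of sizes $n_1,\ldots,n_J$. The maximum depth classifier assigns $x$ to a class in whose sample it has the largest HD. The following elementary result translates the preceding theorems into statements about classifiers.

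**Theorem 4:** *(a) If $f_1,\ldots,f_J$ are depth determined, then for any prior probabilities the Bayes classifier is a function of $(D_{f_1}(x),\ldots,D_{f_J}(x))$.*

*(b) Let $f_j(x)=f(x-b_j)$ with $f$ depth contoured, and let the priors be equal. Then the misclassification rate of the maximum depth classifier converges to the Bayes risk as $\min_jn_j\to\infty$.*

*(c) Conversely, let $f$ be a continuous density such that $D_f(x)-D_f(x-b)$ and $f(x)-f(x-b)$ have the same sign for all $x$ and $b$. Then $f$ is depth contoured.*

Thus the maximum depth rule coincides with the Bayes rule under all shifts exactly for the depth contoured densities. By Theorems 1–3, these go far beyond the elliptic family.

## Appendix: Proofs and Mathematical Details

We write $|A|$ for volume, and $h_K$ and $\rho_K$ for the support and radial functions of $K$. For a convex body $L$, put $D_L=D_{1_L}$ and $L_s=\{D_L\ge s\}$.

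We use the following standard facts. The function $D_f$ is continuous and quasi-concave, and it vanishes at infinity. The minimum defining $D_f(x)$ is attained by a half-space with $x$ on its boundary, which we call *minimal at $x$*. Every point of $H$ has depth at most $f(H)$. The map $f\mapsto D_f$ is monotone, and
$$D_{cf}=cD_f,\qquad D_{f+g}\ge D_f+D_g,\qquad \sup|D_f-D_g|\le\|f-g\|_1.$$
Functions with a common bound and a common compact support have uniformly Lipschitz depths.

**Lemma 1:** (a) Let $f$ be positive on the interior of a convex body $K$ and zero outside $K$. Then $\{D_f>0\}=\operatorname{int}K$. If $f(H)>0$, then $D_f<f(H)$ on $\operatorname{int}H$. For $t>0$, we have $\operatorname{int}\{D_f\ge t\}=\{D_f>t\}$.

(b) Let $f,g\ge0$ be integrable and $t>0$. If $g=f$ off $W=\{D_f\ge t\}$, then $D_g=D_f$ off $W$ and $D_g\ge t$ on $W$.

**Proof of Lemma 1:** (a) The first claim is clear. If $z\in\operatorname{int}H\cap\operatorname{int}K$, the slab between $\partial H$ and the parallel hyperplane through $z$ has positive mass. This gives the second claim. Applied to a minimal half-space, it shows that a point of depth $t$ is a limit of points of smaller depth, which gives the third.

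(b) A half-space that meets $W$ contains a half-space $H'$ that meets $W$ only along $\partial H'$. Then $g(H')=f(H')\ge t$. A half-space that misses $W$ has the same mass under $f$ and $g$. Finally, an $f$-minimal half-space at a point outside $W$ has mass less than $t$, so it misses $W$. $\Box$

Given $\underline\varphi$ as in (C2), call a bounded, compactly supported $g$ a *subsolution* if $0\le g\le\underline\varphi(D_g)$.

**Lemma 2:** Among the subsolutions that vanish outside a convex body $K$, there is a largest one, $m_K$. It satisfies $m_K=\underline\varphi(D_{m_K})$ and is positive on $\operatorname{int}K$. In particular, $\underline\varphi>0$ on $(0,\infty)$.

**Proof of Lemma 2:** Put $g_0=(\sup\underline\varphi)1_K$ and $g_{n+1}=\underline\varphi(D_{g_n})$. This sequence decreases, and it dominates every subsolution that vanishes outside $K$. Its limit is $m_K$.

For positivity, take a centred ball $B$ so large that $m_B\ne0$. Since $m_B$ is rotation invariant, continuous and quasi-concave, $m_B(x)=w(\|x\|_2^2)$ with $w$ positive exactly on some interval $[0,R^2)$. For $0<b<R^2$, let $g(x)=w(\|x\|_2^2+b)$. Put $P(\sigma)=\int_{\mathbb R^{d-1}}w(\sigma+\|z\|_2^2)\,dz$. If $\|x'\|_2^2=\|x\|_2^2+b$, then
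$$D_{m_B}(x')=\int_{\|x\|_2}^\infty P(s^2+b)\frac{s\,ds}{\sqrt{s^2+b}}\le\int_{\|x\|_2}^\infty P(s^2+b)\,ds=D_g(x).$$
Hence $g(x)=m_B(x')\le\underline\varphi(D_g(x))$. So $g$ is a subsolution with $g(0)>0$, and its support is arbitrarily small when $b$ is close to $R^2$. Translates of $g$ show that $m_K>0$ on $\operatorname{int}K$. The last claim follows because $D_{m_K}$ takes all small positive values on $\operatorname{int}K$. $\Box$

For an admissible link and a solution $f$ of (1) with support $K$, it follows that $\{f>0\}=\{D_f>0\}=\operatorname{int}K$.

**Lemma 3:** If $\varphi$ is admissible, two solutions $f,g$ of (1) with the same support $K$ are equal.

**Proof of Lemma 3:** *Step 1: the depths agree near $\partial K$.* Place the origin in $\operatorname{int}K$, and put
$$n(x)=\tfrac{d+1}{d+2}\|x\|_K,\qquad C=\{n\le\tfrac d{d+1}\}\subset\operatorname{int}K.$$
Choose $t_*>0$ smaller than the minima of $D_f$ and $D_g$ on $C$, and such that $\varphi$ is non-decreasing on $[0,t_*]$. For $0<\varepsilon<1$, define
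$$T(x)=\frac{x}{1-\varepsilon+\varepsilon n(x)}.$$
This is a bi-Lipschitz map of $K$ onto a set that contains $K$ in its interior. Its Jacobian is $(1-\varepsilon)/\{1-\varepsilon(1-n(x))\}^{d+1}$. By Bernoulli's inequality, the Jacobian is less than $1$ on $K\setminus C$.

The function $E(y)=D_f(T^{-1}y)$ is continuous and positive on $K$. We claim that $D_g(y)<E(y)$ whenever $E(y)<t_*$. If not, choose $y\in K$ with $D_g(y)\ge E(y)$ for which $t=E(y)$ is least. Then $0<t<t_*$.

Let $H$ be $f$-minimal at $T^{-1}y$. It misses $C$, so $H=\{\ell\ge1\}$ for a linear function $\ell$ with $\ell(T^{-1}y)=1$. The function $N=(1-\varepsilon)\ell+\varepsilon n$ is sublinear, and $N(Tz)-1$ has the sign of $\ell(z)-1$. In particular $N(y)=1$, so there is a linear function $\ell'\le N$ with $\ell'(y)=1$.

Suppose $y'\in K$ and $\ell'(y')>1$. Then $T^{-1}y'\in\operatorname{int}H$, so $E(y')<t$ by Lemma 1(a). The choice of $y$ gives $D_g(y')<E(y')$, and hence $g(y')\le f(T^{-1}y')$. Therefore
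$$t\le D_g(y)\le g(\{\ell'\ge1\})\le\int_{H\cap K}f\,|\det T'|<f(H)=t,$$
a contradiction. Letting $\varepsilon\to0$ and then exchanging $f$ and $g$, we obtain $\min(D_f,t_*)=\min(D_g,t_*)$.

*Step 2: the agreement propagates inwards.* Suppose $D_f\ne D_g$, and let $t_0>0$ be the largest $t$ with $\min(D_f,t)=\min(D_g,t)$. Write $F_t=\{D_f\ge t\}$ and $F_t'=\{D_g\ge t\}$. By Lemma 1(a), the sets $\{D_f>t_0\}$ and $\{D_g>t_0\}$ both equal $\operatorname{int}F_{t_0}$, which is therefore non-empty. Move the origin into this set. Choose $t_1>t_0$ and $r>0$ such that $F_{t_1}\cap F'_{t_1}$ contains the centred ball of radius $r$.

Fix $t\in(t_0,t_1]$. Let $\lambda\ge1$ be the least number such that $F'_\tau\subset\lambda F_\tau$ and $F_\tau\subset\lambda F'_\tau$ for all $\tau\in[t_0,t]$. Note that $\lambda\le\operatorname{diam}(K)/r$. Let $V(t)$ be the variation of $\varphi$ on $[t_0,t]$. For $\tau\in[t_0,t]$,
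$$\varphi(\min(D_f,\tau))-\varphi(\min(D_g,\tau))=\int_{t_0}^\tau(1_{F_\sigma}-1_{F'_\sigma})\,d\varphi(\sigma).$$
The $L^1$ norm of this function is at most $\Delta=2(\lambda^d-1)|K|V(t)$.

Take $x\in\partial F_\tau$ and an $f$-minimal half-space $\{u\cdot z\ge s\}$ at $x$, where $u$ is a unit vector. Its interior misses $F_\tau$, so $s\ge r$. Suppose that $s'=h_{F'_\tau}(u)$ exceeds $s$, and let $H'=\{u\cdot z\ge s'\}$. This half-space meets $F_\tau'$, while its interior misses both $F_\tau$ and $F_\tau'$. Hence
$$\tau\le g(H')\le f(H')+\Delta=\tau-\int_{\{s\le u\cdot z\le s'\}}f+\Delta.$$
Every hyperplane in the last slab meets $F_{t_0}$, and $f$ is bounded below on a fixed neighbourhood of $F_{t_0}$. So the integral is at least $\kappa(s'-s)$, for some $\kappa>0$ that does not depend on $t$, $\tau$ or $x$.

Thus $s'\le(1+\Delta/(\kappa r))s$ in all cases. As $x\in\partial F_\tau$ was arbitrary, $F'_\tau\subset(1+\Delta/(\kappa r))F_\tau$. The same argument applies with $f$ and $g$ exchanged. We conclude that $\lambda-1\le C_0V(t)(\lambda-1)$, with $C_0$ independent of $t$. Since $\varphi$ is continuous and of bounded variation, $V(t)\to0$ as $t\downarrow t_0$. So $\lambda=1$ for $t$ close to $t_0$, which contradicts the choice of $t_0$. $\Box$

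**Lemma 4:** Let $\varphi$ be admissible.

(a) Let $W$ be a convex body, $p\ge0$ an integrable function, and $s\ge0$ a number with $D_p\ge s$ on $W$. There is a function $w\ge m_W$ that vanishes off $W$ and satisfies $w=\varphi(D_{p+w}-s)$ on $W$. In particular, taking $p=0$ and $s=0$, the solution $f_{W,\varphi}$ exists and is at least $m_W$.

(b) Let $w_n$ be such functions for data $(W_n,p_n,s_n)$. If $W_n$ converges to a convex body $K$ and $\|p_n\|_1\to0$, then $w_n\to f_{K,\varphi}$ uniformly.

**Proof of Lemma 4:** (a) Consider the closed convex set $\{w:m_W\le w\le(\sup\varphi)1_W\}$ in $L^1$. For $w$ in this set, $D_{p+w}-s\ge D_{m_W}$ on $W$. Hence $\varphi(D_{p+w}-s)\ge\underline\varphi(D_{m_W})=m_W$ there. So the map $w\mapsto1_W\varphi(D_{p+w}-s)$ preserves the set. It is continuous, and its image is relatively compact because the functions $D_{p+w}$ are equicontinuous on $W$. Schauder's theorem gives a fixed point.

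(b) We have $s_n\le\|p_n\|_1$, so $D_{p_n+w_n}-s_n-D_{w_n}\to0$ uniformly. Every subsequence has a further subsequence along which $D_{w_n}$ converges uniformly to some function $E$. Along it, $w_n\to w=1_K\varphi(E)$ in $L^1$. Therefore $E=D_w$, and $w$ solves (1).

Also $w\ge m_{K'}$ for each convex body $K'\subset\operatorname{int}K$, because $K'\subset W_n$ eventually. So $w$ has support $K$, and $w=f_{K,\varphi}$ by Lemma 3. The convergence is uniform because $\varphi$ is uniformly continuous and $w_n$ and $w$ are both given by $\varphi$ of uniformly close arguments on $W_n$, while $w\to0$ uniformly on $K\setminus W_n$. $\Box$

**Proof of Theorem 1:** Part (a) follows from Lemmas 3 and 4(a).

For (b), let $\varphi$ be any strictly increasing admissible link. We may take $\underline\varphi=\varphi$, and then $f_{\lambda K,\varphi}=m_{\lambda K}$. The mass of this function is continuous in $\lambda$ by Lemma 4(b). It is strictly increasing in $\lambda$ by the maximality in Lemma 2 and the growth of the support. It tends to $0$ as $\lambda\to0$, since $\varphi$ is bounded. It tends to $\infty$ as $\lambda\to\infty$, since $m_{\lambda K}$ dominates more and more disjoint translates of $m_K$. So the mass equals $1$ for exactly one $\lambda$.

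Taking $\varphi=\varphi_\psi$ proves the first claim. The values of the link beyond $1/2$ are irrelevant, because the depth of a probability density is at most $1/2$.

Conversely, let $\varphi$ be the link of a depth contoured density with bounded support. Apply the preceding argument to a ball. The resulting spherical density has a profile $\psi$ with $\varphi_\psi=\varphi$ on $[0,1/2]$. $\Box$

From now on, $0\in\operatorname{int}K$. We say that a function or finite measure $g$ *$\eta$-frames* $K$ if, for some $t>0$,
$$D_g>t\ \text{ on }K,\qquad D_g<t\ \text{ on }\partial\big((1+\eta)K\big).\tag{2}$$
By convexity, this implies $K\subset\{D_g\ge t\}\subset(1+\eta)K$. The property survives multiplication of $g$ by a positive constant, and it survives uniformly small changes of $D_g$.

**Lemma 5:** Let $\varphi$ be admissible, let $e>0$ be continuous, and let $\varepsilon>0$. The following holds for all sufficiently small $\eta$. If $\sigma$ is admissible and $g=f_{L,\sigma}$ $\eta$-frames $K$, then there is an admissible link $\tilde\varphi$ with
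$$\sup|\tilde\varphi-\varphi|\le\varepsilon,\qquad|f_{L,\tilde\varphi}-f_{K,\varphi}|\le e.$$
If $\varphi$ and $\sigma$ are strictly increasing, so is $\tilde\varphi$.

**Proof of Lemma 5:** Take $t$ as in (2), and let $W=\{D_g\ge t\}$. For $c>0$, define
$$p=c\,\sigma(\min(D_g,t)),\qquad\tilde\varphi(s)=c\,\sigma(\min(s/c,t))+\varphi((s-ct)_+).$$
Since $p=cg$ off $W$, Lemma 1(b) gives $D_p\ge ct$ on $W$. Let $w$ be given by Lemma 4(a) with $s=ct$, and put $\tilde f=p+w$.

Off $W$, Lemma 1(b) gives $D_{\tilde f}=cD_g<ct$, so $\tilde\varphi(D_{\tilde f})=cg=\tilde f$. On $W$, we have $D_{\tilde f}\ge ct$, so $\tilde\varphi(D_{\tilde f})=c\sigma(t)+w=\tilde f$. Thus $\tilde f$ solves (1) with link $\tilde\varphi$, and its support is $L$.

The link $\tilde\varphi$ satisfies (C1). It also dominates the non-decreasing link $c\,\underline\sigma(\min(s/c,t))$, where $\underline\sigma$ is the minorant of $\sigma$ in (C2). By Lemma 2, $\underline\sigma$ has a non-zero subsolution of mass less than $t$, and $c$ times this subsolution verifies (C2) for $\tilde\varphi$. Hence $\tilde f=f_{L,\tilde\varphi}$.

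By Lemma 4(b), for all small $\eta<1$ we have $|w-f_{K,\varphi}|\le\frac12\min_{2K}e$ whenever $K\subset W\subset(1+\eta)K$ and $\|p\|_1\le\eta$. Both $w$ and $f_{K,\varphi}$ vanish outside $2K$. It remains to choose $c$ so small that $\|p\|_1\le\eta$, $\sup p\le\frac12\min_Le$ and $\sup|\tilde\varphi-\varphi|\le\varepsilon$. $\Box$

**Lemma 6:** Let $L$ be a convex body.

(a) $1_L$ is an $L^1$ limit of solutions $f_{L,\sigma}$ with $\sigma$ admissible and strictly increasing.

(b) For $0<s<\max D_L$, the function $1_{L\setminus L_s}$ is an $L^1$ limit of solutions $f_{L,\sigma}$ with $\sigma$ admissible.

**Proof of Lemma 6:** Let $\tau_n(t)=\{t/(1+t)\}^{1/n}$ for $n\ge2$, and fix $\beta\in(0,1]$. The function $g=\varepsilon(1-\|x\|_2)_+^d$ satisfies $D_g\ge c_d\,\varepsilon(1-\|x\|_2)_+^{2d}$. To see this, integrate over half of the ball of radius $(1-\|x\|_2)/2$ around $x$. So $g\le\beta\tau_2(D_g)$ for small $\varepsilon$, and $\beta\tau_2$ can serve as $\underline\varphi$ in (C2).

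Let $\chi_n$ equal $1$ on $[0,s]$, equal $\beta$ on $[s+1/n,\infty)$, and be linear in between. Then $\sigma_n=\tau_n\chi_n\ge\beta\tau_2$ is admissible. The solutions $g_n=f_{L,\sigma_n}$ satisfy $m_L\le g_n\le1_L$, where $m_L$ corresponds to $\beta\tau_2$. Hence $\tau_n(D_{g_n})\to1$ on $\operatorname{int}L$. With $\beta=1$, this proves (a).

In general, $D_{g_n}\le D_L$, so $g_n\to1$ on $(\operatorname{int}L)\setminus L_s$. Therefore $\liminf D_{g_n}\ge D_{1_{L\setminus L_s}}$. The right side exceeds $s$ on $\operatorname{int}L_s$. Indeed, a half-space through an interior point of $L_s$ is the union of a half-space touching $L_s$ from outside and a slab. The first contains volume at least $s$ of $L\setminus L_s$, and the second contains positive volume of $L\setminus L_s$ because $d\ge2$. Thus $g_n\to\beta$ on $\operatorname{int}L_s$. Letting $\beta\to0$ proves (b). $\Box$

We need two known results. First, for $a\ge0$ define on the unit sphere $\mathbb S^{d-1}$ the operator
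$$\mathcal T_aF(u)=\int_{u\cdot\theta>0}(u\cdot\theta)^aF(\theta)\,d\theta\Big/\int_{u\cdot\theta>0}(u\cdot\theta)^a\,d\theta.$$
By the Funk–Hecke theorem (see Groemer, 1996), it multiplies spherical harmonics of degree $k$ by
$$\lambda_k(a)=\frac{\Gamma(1+\frac a2)\,\Gamma(\frac{d+a}2)}{\Gamma(1+\frac{a-k}2)\,\Gamma(\frac{d+a+k}2)}.\tag{3}$$
This value follows from Rodrigues' formula for $a>k$, and by analytic continuation in $a$ otherwise. Note that $\lambda_k(0)\ne0$ for odd $k$.

Second, for every convex body $L$ and every positive continuous function $F$ on $L$,
$$\lim_{s\to0}s^{-2/(d+1)}\int_{L\setminus L_s}F=c_d\int_{\partial L}F\,\kappa^{1/(d+1)}.\tag{4}$$
Here $\kappa$ is the generalized Gauss curvature and $c_d>0$ depends only on $d$. This is due to Schütt and Werner (1990) for $F=1$, and to Besau, Ludwig and Werner (2018) in general.

**Lemma 7:** Let $K$ be $G$-invariant, and let $\eta,R>0$. In each of the following cases, there is a $G$-invariant convex body $L$ that contains the centred ball of radius $R$ and has the stated property.

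(a) If $-I\notin G$ and $S=-S$ is a $G$-invariant convex body, then $1_L$ $\eta$-frames $K$, and $r^{-1}L$ is within Hausdorff distance $\eta$ of $S$ for some $r>R$.

(b) If $d=2$ and $-I\in G$, then $1_L$ $\eta$-frames $K$.

(c) If $-I\in G$, then $1_{L\setminus L_s}$ $\eta$-frames $K$ for some $s\in(0,\max D_L)$.

**Proof of Lemma 7:** By compactness, there is a finite $G$-invariant set $U$ of unit vectors such that
$$\text{each }x\in\partial((1+\eta)K)\text{ satisfies }u\cdot x>(1+\eta/2)h_K(u)\text{ for some }u\in U.\tag{5}$$

(a) We may assume that $S$ is smooth with positive curvature, since the standard smoothing preserves its symmetries (Schneider, 2014, Section 3.4). Let $A(u)$ be the $(d-1)$-dimensional volume of $S\cap u^\perp$.

Property (5) survives small perturbations of representatives of the orbits in $U$. For $\gamma\in G$, the set $\{u:\gamma u=-u\}$ is a proper subspace, because $\gamma\neq-I$. So we may assume that $U\cap(-U)=\emptyset$.

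Choose a continuous $G$-invariant function $\chi:\mathbb S^{d-1}\to[0,1]$ that equals $1$ on $U$ and $0$ on $-U$. Put $b=(1+\eta/2)Ah_K$ and $c=\max b$, and define the odd function
$$\nu(u)=\chi(u)\{b(u)-c\}-\chi(-u)\{b(-u)-c\}.$$
Then $\nu+c\ge b$, with equality on $U$. Hence
$$\Psi(x)=\min_u\{\nu(u)+c-A(u)\,u\cdot x\}$$
is positive on $K$, and by (5) it is negative on $\partial((1+\eta)K)$. These signs persist when $\nu$ is replaced by a uniformly close odd $G$-invariant polynomial. After this replacement, (3) provides an odd $G$-invariant polynomial $\omega$ with $\nu(u)=\int_{u\cdot\theta>0}\omega(\theta)\,d\theta$.

Define $S^\delta$ by $\rho_{S^\delta}^d=\rho_S^d+d\,\delta\,\omega$. For small $\delta>0$, this is a $G$-invariant convex body, and $|S^\delta\cap\{u\cdot z\ge0\}|=|S|/2+\delta\nu(u)$. Its sections at distance $O(\delta)$ from the origin have volumes $A(u)+o(1)$, uniformly in $u$. Therefore, uniformly for $x$ in bounded sets,
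$$D_{S^\delta}(\delta x)=|S|/2-c\delta+\delta\Psi(x)+o(\delta).$$
So $1_{S^\delta}$ $\eta$-frames $\delta K$ for small $\delta$, with $t=|S|/2-c\delta$. Take $L=\delta^{-1}S^\delta$.

(b) Let $S$ be the polar body of $K$ rotated through a right angle. It is $G$-invariant, and $A(u)=2/h_K(u)$. The same expansion with $\omega=0$ gives $D_S(\delta x)=|S|/2-2\delta\|x\|_K+o(\delta)$. Take $L=\delta^{-1}S$ with $\delta$ small.

(c) Now $U=-U$. For $\varepsilon>0$, define the even $G$-invariant function
$$\zeta(\theta)=\sum_{v\in U}\frac{(1-|v\cdot\theta|/\varepsilon)_+}{2|\mathbb S^{d-2}|\,h_K(v)},\qquad\text{and put}\quad A(u)=\int_{\mathbb S^{d-1}\cap u^\perp}\zeta .$$
The terms indexed by $\pm v$ together contribute at most $1/h_K(v)$ to $A(u)$, with equality at $u=\pm v$. As $\varepsilon\to0$, their contribution tends to $0$ uniformly for $u$ outside any neighbourhood of $\pm v$. So we can fix $\varepsilon$ such that $Ah_K<1+\eta/4$ everywhere, while $Ah_K\ge1$ on $U$. Then $\max_uA(u)\,u\cdot x$ is less than $1+\eta/4$ on $K$, and by (5) it exceeds $1+\eta/2$ on $\partial((1+\eta)K)$.

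The measure $\mu=\zeta\,d\theta$ on the sphere satisfies
$$D_\mu(\delta x)=\mu(\mathbb S^{d-1})/2-\delta\max_uA(u)\,u\cdot x+o(\delta),$$
uniformly on bounded sets. Hence $\mu$ $\eta$-frames $\delta K$ for some $\delta<1/(2R)$, which we now fix.

For measures on the unit ball, weak convergence to a limit that vanishes on hyperplanes implies uniform convergence over half-spaces. We use this twice.

First, $\mu/\max\zeta$ is a weak limit of measures $1_E\,d\theta$, where $E$ is $G$-invariant and is obtained from the sphere by deleting finitely many small disjoint caps. To see this, divide a fundamental domain of $G$ into small cells. By Vitali's covering theorem, delete from each cell disjoint caps that fill nearly the proportion $1-\zeta/\max\zeta$ of it, and then extend by $G$. So some such measure $1_E\,d\theta$ $\eta$-frames $\delta K$.

Second, let $L'$ be the unit ball with these caps cut off. It contains the centred ball of radius $1/2$. Its curvature is $1$ almost everywhere on $E$ and $0$ on the flat faces. By (4), suitable multiples of $1_{L'\setminus L'_s}\,dx$ converge weakly to $1_E\,d\theta$ as $s\to0$. Thus $1_{L'\setminus L'_s}$ $\eta$-frames $\delta K$ for small $s$. Take $L=\delta^{-1}L'$. $\Box$

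**Proof of Theorem 2:** We may assume that $e$ is bounded and integrable. Move the origin to the centroid of the support of $f$, which is fixed by $G$, and write $f=f_{K_0,\varphi_0}$. If $-I\notin G$, fix a sequence $(S_j)$ that is dense among the $G$-invariant, centrally symmetric convex bodies. Fix also $\delta>0$.

We construct $f_j=f_{K_j,\varphi_j}$ inductively, with $K_j$ invariant under $G$. Suppose that $f_{j-1}$ and a number $\varepsilon_j\in(0,2^{-j}\delta)$ have been chosen. Let $\eta<1/j$ be small enough for Lemma 5, applied to $f_{j-1}$ with tolerances $\varepsilon_je$ and $\varepsilon_j$.

Apply Lemma 7 with $K=K_{j-1}$ and $R=j+1$, and call the resulting body $K_j$. We use case (a) with $S=S_j$ if $-I\notin G$, case (b) if $-I\in G$ and $d=2$, and case (c) otherwise. By Lemma 6, some solution $f_{K_j,\sigma}$ $\eta$-frames $K_{j-1}$, and $\sigma$ is strictly increasing in cases (a) and (b). Lemma 5 then gives an admissible $\varphi_j$ with
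$$\sup|\varphi_j-\varphi_{j-1}|\le\varepsilon_j,\qquad|f_j-f_{j-1}|\le\varepsilon_je.$$
In cases (a) and (b), $\varphi_j$ is strictly increasing. By uniqueness, $f_j$ is $G$-invariant.

The links $\varphi_j$ converge uniformly to a link $\varphi_\infty$. The functions $f_j$ converge uniformly and in $L^1$ to a $G$-invariant function $f_\infty$. Hence $f_\infty=\varphi_\infty(D_{f_\infty})$ and $|f_\infty-f|\le\delta e$.

After step $j$, we are free to require that $\sum_{i>j}\varepsilon_i$ be as small as we like. We use this freedom in two ways.

1. Choose $s_j\in(0,1/j)$ such that $f_j>2s_j$ on $\frac j{j+1}K_j$, and require $\sup|f_\infty-f_j|<s_j$. Then
$$\tfrac j{j+1}K_j\subset\{f_\infty\ge s_j\}\subset K_j.$$
The left side contains the centred ball of radius $j$, so $f_\infty>0$ everywhere. In case (a), suitable dilates of these level sets approach any given $S$, along a subsequence for which $S_j\to S$.

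2. In cases (a) and (b), enumerate the pairs of rationals $0\le\alpha_j<\beta_j$, and require $\sup|\varphi_\infty-\varphi_j|<\{\varphi_j(\beta_j)-\varphi_j(\alpha_j)\}/3$. Then the non-decreasing function $\varphi_\infty$ is strictly increasing.

Finally, put $M=\int f_\infty$ and $f^*=f_\infty/M$. This density satisfies (1) with the link $\varphi_\infty(Mt)/M$. Since $|M-1|\le\delta\int e$ and $f/e$ is bounded, we have $|f^*-f|\le e$ when $\delta$ is small. $\Box$

**Proof of Theorem 3:** *Step 1: a fixed point equation for the tail.* Let $G$ be the symmetry group of a regular simplex centred at the origin. Let $\mathcal X$ be the Banach space of continuous $G$-invariant functions on $\mathbb S^{d-1}$ with mean zero. Fix $a\in(0,1)$. For $g\in\mathcal X$, define
$$q_g=\{\mathcal T_a\exp((d+a)g)\}^{1/a},\qquad W_g=\{x:u\cdot x\le q_g(u)\text{ for all }u\in\mathbb S^{d-1}\}.$$
Let $\Phi(g)$ be $\log\rho_{W_g}$ minus its mean. We have
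$$\log\rho_{W_g}(\theta)=\min_{u\cdot\theta>0}\{\log q_g(u)-\log(u\cdot\theta)\},\tag{6}$$
so $\Phi:\mathcal X\to\mathcal X$ is continuous, and $\Phi(0)=0$.

The group $G$ acts irreducibly, so the John ellipsoid of $W_g$ is a centred ball $B$, and $B\subset W_g\subset dB$. By Blaschke's selection theorem, $\Phi(\mathcal X)$ is relatively compact. Therefore $I-\Phi$ has Leray–Schauder degree $1$ on every large ball.

*Step 2: the linearization.* Since $a>0$, the gradient in $u$ of the kernel $(u\cdot\theta)_+^a$ is integrable in $\theta$. So $\mathcal T_a$ maps bounded functions boundedly to Lipschitz functions. As $\|g\|_\infty\to0$, the Lipschitz constant of $\log q_g$ is therefore $O(\|g\|_\infty)$, and
$$\log q_g=\tfrac{d+a}a\,\mathcal T_ag+O(\|g\|_\infty^2).$$
Since $-\log(u\cdot\theta)\ge\|u-\theta\|_2^2/2$, formula (6) gives $\log\rho_{W_g}=\log q_g+O(\|g\|_\infty^2)$. Thus $\Phi$ is Fréchet differentiable at $0$, with compact derivative $\frac{d+a}a\mathcal T_a$.

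The eigenvalues of this derivative are $\mu_k=\frac{d+a}a\lambda_k(a)$ for $k\ge1$. The multiplicity of $\mu_k$ comes from the $G$-invariant harmonics of degree $k$. The invariant polynomials of $G$ are freely generated in degrees $2,\ldots,d+1$. So the dimension of the space of invariant harmonics of degree $k$ is the number of partitions of $k$ into parts from $\{3,\ldots,d+1\}$. In particular, the degrees $1$ and $2$ do not occur.

From (3), we have $\mu_1>0$, $\mu_2=1$ and
$$\mu_{k+2}=\frac{a-k}{a+d+k}\,\mu_k.$$
Hence $|\mu_k|<1$ for even $k\ge4$, and $\mu_k<0$ for $k\equiv3\pmod4$. For $k\equiv1\pmod4$, the $\mu_k$ are positive and strictly decreasing in $k$. The smallest such degree that occurs is $k_0=5$ if $d\ge4$, and $k_0=9$ if $d=2$ or $3$. In each case it occurs with multiplicity one.

By (3), $\mu_{k_0}\to\infty$ as $a\to0$, and $\mu_{k_0}\to0$ as $a\to1$. Let $a_*$ be the least $a$ with $\mu_{k_0}=1$. For all $a$ in some interval $(a_*-\varepsilon,a_*)$, we have $\mu_{k_0}>1>\mu_{k_0+4}$.

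For such $a$, the number $1$ is not an eigenvalue, and exactly one eigenvalue, a simple one, exceeds $1$. By the Leray–Schauder index formula, an isolated fixed point of this kind has index $(-1)^m$, where $m$ counts the eigenvalues exceeding $1$ (see Deimling, 1985, Section 8). So $0$ has index $-1$. As the total degree is $1$, there is a fixed point $g\ne0$.

Then $\exp g$ is the radial function of a dilate $K$ of $W_g$. This convex body is $G$-invariant and is not a ball, so it is not an ellipsoid.

*Step 3: filling in the centre.* Put $F(x)=\|x\|_K^{-d-a}$. In polar coordinates, for $s>0$,
$$F(\{u\cdot z\ge s\})=C\,\{q_g(u)/s\}^a,$$
where $C$ depends only on $d$ and $a$. Since $\max_u u\cdot x/q_g(u)=\|x\|_{W_g}$, the least $F$-mass of a half-space containing $x\ne0$ is $t_0\|x\|_K^{-a}$, for a constant $t_0>0$. The argument of Lemma 1(b) now shows that every integrable $w\ge0$ that equals $F$ off $K$ satisfies
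$$D_w=t_0\|x\|_K^{-a}\ \text{ off }K,\qquad D_w\ge t_0\ \text{ on }K.$$

Choose a strictly increasing link with $\varphi(t)=(t/t_0)^{(d+a)/a}$ for $t\le t_0$. Put $w_0=\min(1,F)$ and $w_{n+1}=\varphi(D_{w_n})$. Every $w_n$ equals $F$ off $K$, and $w_1\ge1=w_0$ on $K$. So the sequence increases, and it is uniformly bounded. Its limit solves (1), and normalizing it gives the required density. $\Box$

**Proof of Theorem 4:** (a) With priors $\pi_j$ and links $\varphi_j$, the Bayes classifier maximizes $\pi_j\varphi_j(D_{f_j}(x))$.

(b) Sample HD converges uniformly to population HD almost surely (Donoho and Gasko, 1992). So for each $x$, the classifier eventually selects a class that maximizes $D_f(x-b_j)$. Such a class also maximizes $f(x-b_j)$. The claim follows by dominated convergence.

(c) The hypothesis says that $f=\varphi(D_f)$ for a strictly increasing map $\varphi$ from the range of $D_f$ onto the range of $f$. Both ranges are intervals with infimum $0$. Hence $\varphi$ is continuous and extends to a strictly increasing link. $\Box$

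## References

Besau, F., Ludwig, M. and Werner, E. M. (2018). Weighted floating bodies and polytopal approximation. *Trans. Amer. Math. Soc.*, 370, 7129–7148.

Chen, S. (2015). Classifying convex compact ancient solutions to the affine curve shortening flow. *J. Geom. Anal.*, 25. arXiv:1303.0301.

Deimling, K. (1985). *Nonlinear Functional Analysis*. Springer, Berlin.

Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.*, 20, 1803–1827.

Dutta, S. and Ghosh, A. K. (2016). On affine invariant $L_p$ depth classifiers based on an adaptive choice of $p$. arXiv:1611.05668.

Dutta, S., Ghosh, A. K. and Chaudhuri, P. (2011). Some intriguing properties of Tukey's half-space depth. *Bernoulli*, 17, 1420–1434.

Ghosh, A. K. and Chaudhuri, P. (2005). On maximum depth and related classifiers. *Scand. J. Statist.*, 32, 327–350.

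Groemer, H. (1996). *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press.

Li, J., Cuesta-Albertos, J. A. and Liu, R. Y. (2012). DD-classifier: nonparametric classification procedure based on DD-plot. *J. Amer. Statist. Assoc.*, 107, 737–753.

Loftin, J. and Tsui, M.-P. (2008). Ancient solutions of the affine normal flow. *J. Differential Geom.*, 78, 113–162.

Nagy, S., Schütt, C. and Werner, E. M. (2019). Halfspace depth and floating body. *Statist. Surveys*, 13, 52–118.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Schütt, C. and Werner, E. (1990). The convex floating body. *Math. Scand.*, 66, 275–290.

Schütt, C. and Werner, E. (1994). Homothetic floating bodies. *Geom. Dedicata*, 49, 335–348.

Shao, S. (2027). Central sections, polarity, and the fifth problem of Busemann and Petty. arXiv:2612.41854.

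Stancu, A. (2026). The homothety conjecture for centrally symmetric planar convex bodies and bodies of revolution. arXiv:2612.31613.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. International Congress of Mathematicians (Vancouver, 1974)*, Vol. 2, 523–531.
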